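# The Exact Price of Safe Exploration in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal regret, including its leading constant, for learning a finite-horizon constrained Markov decision process (CMDP) when, with probability $1-\delta$, the policy of every episode must be feasible. For every tabular CMDP with a strictly safe baseline, the optimal regret after $K$ episodes is
$$(\kappa+o(1))\sqrt{2K\log(1/\delta)}$$
as $\delta\to0$ and $K/\log(1/\delta)\to\infty$. The constant $\kappa$ is the value of an explicit control problem, and it is bounded independently of the numbers of states and actions. The lower bound holds for every safe algorithm, even one designed for the true model. A single algorithm attains it on all instances, for any number of constraints and without nondegeneracy assumptions. The result extends to the relative interior of any convex model class. With one constraint, the optimal regret is either of square-root order or polylogarithmic, and we characterize the two cases. We also show that Markov policies can incur square-root regret where history-dependent policies incur none.

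## 1 Introduction

A controller that must respect a power budget or a risk limit has to do so while it is still learning. Because it does not know the dynamics, it must leave part of its budget unused as a margin, and this costs performance. How much must it give up on the system that it actually faces?

The standard model for this question is an episodic CMDP with $S$ states, $A$ actions and horizon $H$, together with a baseline policy that meets the constraints with slack $\gamma$. OptPess-LP [1] achieved $\tilde O(\sqrt K)$ regret with a feasible policy in every episode. DOPE, due to Bura, HasanzadeZonuzy, Kalathil, Shakkottai and Chamberland [2], added optimism over models and saved a factor $\sqrt S$. DOPE+ [3] saved a further $\sqrt H$. MA-OPS [4] replaced $\gamma$ by the largest slack $\gamma^*$ of any policy.

**Table 1.** Leading regret terms under safety in every episode. The first four bounds are uniform over instances. The last two are asymptotic on each fixed instance.

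| Algorithm | Regret |
|---|---|
| OptPess-LP [1] | $\tilde O(H^3\sqrt{S^3AK}/\gamma)$ |
| DOPE [2] | $\tilde O(H^3S\sqrt{AK}/\gamma)$ |
| DOPE+ [3] | $\tilde O(H^{2.5}S\sqrt{AK}/\gamma)$ |
| MA-OPS [4] | $\tilde O(H^3S\sqrt{AK}/\gamma^*)$ |
| **PACE (this paper)** | $(\kappa+o(1))\sqrt{2K\log(1/\delta)}$, with $\kappa\le H^2/\gamma^*$ |
| **Any safe algorithm (this paper)** | at least $(\kappa-o(1))\sqrt{2K\log(1/\delta)}$ |

Worst-case bounds do not isolate the cost of safety, because unconstrained learning already has worst-case regret of order $\sqrt K$. On a fixed instance, however, unconstrained regret is logarithmic, and its optimal constant is the subject of the theory of Lai and Robbins [5] and Graves and Lai [6]. We give the corresponding theory for safe exploration. It has three consequences.

1. **To leading order, all regret is spent on verifying safety.** A learner with no prior information does as well as one that is told the true model but must stay safe in case it was misinformed.
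2. **The price is dimension-free.** With one constraint it is at most $(2\lambda\sigma+o(1))\sqrt{2K\log(1/\delta)}$. Here $\lambda$ is the largest Lagrange multiplier and $\sigma$ is the standard deviation of an optimal policy's total constraint cost. This is consistent with minimax lower bounds, whose hard instances change with $K$.
3. **Memory within an episode matters.** Policies with the same occupancy measure can differ in how sensitive their cost is to the model, and the learner pays for that sensitivity.

The main obstacle to a sharp upper bound is that the learner must find the least sensitive way to behave optimally while spending only $o(\sqrt{K\log(1/\delta)})$ on the search. Our algorithm, Plan-And-Correct Exploration (PACE), computes an approximate plan from a short exploration phase. It gives a vanishing share of each episode's probability to an optimistic learner, which uses whatever budget the plan leaves over. By duality, this correction cancels the error in the plan's budget use. What remains is the plan's confidence width, priced at the Lagrange multipliers.

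**Related Work:**

**Safe exploration:** Optimistic planning for CMDPs was analyzed in [7], with violations allowed. Our correction uses that optimistic program and the baseline mixing of [8, 4]. Worst-case lower bounds involving the slack appear in [4, 8, 9, 10]. Near-minimax sample complexity for returning a feasible policy is proved in [11].

**Instance-dependent guarantees:** For safe linear bandits, [12] shows that locating an active constraint prevents regret and violation from both being logarithmic. Variance-dependent bounds for step-wise constraints, with violations allowed, are given in [13]. To our knowledge, matching instance-wise bounds under safety in every episode were not known, even for bandits. Our change of measure follows [5]. The strategy of estimating and then following an optimal allocation comes from [6, 14]. Asymptotic variances of plug-in estimates in CMDPs are computed in [15].

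**History-dependent policies:** Markov policies are known to be insufficient under anytime constraints [16] and robust constraints [17]. We show that they are also insufficient for *learning* an ordinary CMDP, although they suffice for planning in it [18].

**Notations:** $\Delta(\cdot)$ is the probability simplex, and $a_+=\max\{a,0\}$. Vector inequalities are coordinatewise. A scalar added to or compared with a vector stands for a constant vector. We put $0/0=0$ and
$$L=\log(1/\delta),\qquad \ell=\log(K/\delta),\qquad \theta=\sqrt{2L/K}.$$
All limits fix the instance and let $L\to\infty$ and $K/L\to\infty$ in any manner. Asymptotic estimates are asserted for sufficiently large $L$ and $K/L$. Constants in $O(\cdot)$ depend only on the instance, and $\tilde O(\cdot)$ hides only logarithmic factors. Terms $o(1)$ may also depend on fixed auxiliary parameters $\varepsilon,\eta$.

## 2 Preliminaries and Problem Formulation

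### 2.1 Constrained Markov Decision Process

Episodes start from a fixed state. Let $\mathcal X$ be the set of step–state–action triples $x=(h,s,a)$. Playing $x$ produces an observed outcome $y\sim P_x$ in a finite set $\mathcal Y$. Put $X=|\mathcal X|$ and $Y=|\mathcal Y|$.

Known functions of $(x,y)$ give the next state, an objective cost $c_0$, and constraint costs $c_1,\dots,c_m$, with all costs in $[0,1]$. The model $P=(P_x)$ is unknown. If $y$ is the next state, this is a CMDP with unknown transitions. Further coordinates of $y$ can carry unknown random costs. Let $C_i=\sum_hc_i(x_h,y_h)$.

Let $\mathcal D$ be the finite set of deterministic history-dependent policies, and let $\Pi=\Delta(\mathcal D)$. Every randomized policy belongs to $\Pi$, since its random choices can be drawn in advance. The values $V_i^\pi(P)=\mathbb E^\pi_P[C_i]$ and the visit probabilities $q_x^\pi(P)$ are linear in $\pi$. We write $V^\pi=(V_1^\pi,\dots,V_m^\pi)$ and omit the argument $P$ for the true model. A triple is *reachable* if some policy visits it with positive probability.

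Given budgets $\bar C\in[0,H]^m$, a policy is **safe** if $V^\pi\le\bar C$. Define
$$F(z)=\min\{V_0^\pi:\ \pi\in\Pi,\ V^\pi\le\bar C-z\},\qquad V^*=F(0).$$
Let $\Pi^*$ be the polytope of optimal safe policies.

### 2.2 Reinforcement Learning with Safe Exploration

The model lies in a known compact convex class $\mathcal C$. The main case is the *tabular class* $\Delta(\mathcal Y)^{\mathcal X}$. Other choices express time-homogeneous dynamics or linear mixtures of known kernels. We call $P$ **regular** if $\mathcal C$ is the tabular class or if $P$ lies in the relative interior of $\mathcal C$. In particular, every tabular instance is regular.

**Assumption 1 (Safe baseline).** The learner knows a policy $\pi_b$ and a number $\gamma\in(0,H]$ such that $P$ belongs to
$$\mathcal M=\{P'\in\mathcal C:\ V^{\pi_b}(P')<\bar C-\gamma\}.$$

*Remark.* As in [4], only an upper bound on the baseline's cost is known. In [2] that cost is known exactly, which amounts to an additional noiseless measurement of $P$. Our upper bounds remain valid with this information, but the lower bound need not.

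In episode $k$ the learner chooses $\pi_k\in\Pi$ using earlier observations and private randomness. It knows $K$ and $\delta$. An algorithm is **$\delta$-safe** if, in every model of $\mathcal M$, all of $\pi_1,\dots,\pi_K$ are safe with probability at least $1-\delta$. Its regret is
$$R=\sum_{k=1}^K(V_0^{\pi_k}-V^*)_+ .$$
The positive part has no effect on a safe run. We write $Q_{k,x}=\sum_{j<k}q_x^{\pi_j}$.

### 2.3 The Price of Safety

**The price of a margin.** The function $F$ is convex, piecewise linear, nondecreasing and finite near $0$. Its subdifferential $\Lambda=\partial F(0)\subset\mathbb R^m_+$ is the compact set of optimal Lagrange multipliers. Put
$$\Phi(z)=\max_{\lambda\in\Lambda}\lambda\cdot z .$$
This function is monotone, sublinear and Lipschitz. We have $F\ge V^*+\Phi$, with equality near $0$.

**The margin that a policy needs.** Let $\mathcal T$ be the linear space of directions $v$ such that $P\pm tv\in\mathcal C$ for some $t>0$. Each row $v_x$ sums to zero and vanishes outside the support of $P_x$. In the tabular class these are the only restrictions. At a relative interior point, $\mathcal T$ is the span of $\mathcal C-\mathcal C$.

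Define the sensitivity
$$g^\pi_{i,x}(y)=q_x^\pi\big(\mathbb E^\pi[C_i\mid x_h=x,\,y_h=y]-\mathbb E^\pi[C_i\mid x_h=x]\big),$$
with value zero if $q_x^\pi P_x(y)=0$. It is linear in $\pi$ and at most $Hq_x^\pi$ in absolute value. Write $\langle g,v\rangle=\sum_{x,y}g_x(y)v_x(y)$. For fixed $v\in\mathcal T$, expanding the likelihood ratio of a trajectory gives, uniformly in $\pi$,
$$V_i^\pi(P+tv)=V_i^\pi+t\langle g_i^\pi,v\rangle+o(t),\qquad \langle g_i^\pi,v\rangle=\mathbb E^\pi\Big[C_i\sum_h\frac{v_{x_h}(y_h)}{P_{x_h}(y_h)}\Big].\tag{1}$$

For nonnegative sample sizes $N=(N_x)$, indexed by the reachable triples, put
$$|v|_x^2=\sum_{y:P_x(y)>0}\frac{v_x(y)^2}{P_x(y)},\qquad \|v\|_N^2=\sum_xN_x|v|_x^2,$$
$$w_i(\pi,N)=\sup\{\langle g_i^\pi,v\rangle:\ v\in\mathcal T,\ \|v\|_N\le1\}.\tag{2}$$
We write $\|v\|$ when all $N_x=1$, and $w=(w_1,\dots,w_m)$. Thus $w_i(\pi,N)$ is the Cramér–Rao standard error for $V_i^\pi$. In the tabular class,
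$$w_i(\pi,N)^2=\sum_x\operatorname{Var}_{P_x}(g^\pi_{i,x})/N_x.$$

**The total price.** A *path* is a measurable map $\psi:[0,1]\to\Pi$. It accumulates samples $N(t)=\int_0^tq^{\psi(s)}ds$. For $\eta\ge0$, let
$$J_\eta(\psi)=\int_0^1\Phi\big(w(\psi(t),N(t)+\eta)\big)\,dt .$$
The **price of safety** is
$$\kappa=\inf\{J_0(\psi):\ \psi\text{ takes values in }\Pi^*\}.\tag{3}$$
For a closed set $\Pi'\subset\Pi$ that meets $\Pi^*$, let $\kappa(\Pi')$ be the same infimum over paths in $\Pi^*\cap\Pi'$. A *$K$-step path* is constant on each interval $((j-1)/K,j/K]$.

## 3 Algorithm and Performance Guarantee

A sharp constant requires all triples to share one confidence budget of size $(1+o(1))L$. Let
$$G=\{\lfloor Ke^{-j/L}\rfloor:j=0,1,\dots\}\setminus\{0\},\qquad b(n)=2\log\frac Kn,\qquad \beta=\frac{L}{L-1}\big(L+X\log(3L^Y)\big).$$
Let $\nu_{k,x}$ be the number of visits to $x$ before episode $k$, and round it down to $n_{k,x}\in G\cup\{0\}$. Let $\hat P_{k,x}$ be the empirical law of the first $n_{k,x}$ outcomes at $x$, chosen arbitrarily if there are none. Define
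$$\mathcal P_k=\Big\{P'\in\mathcal C:\sum_{x:n_{k,x}>0}\big(n_{k,x}\mathrm{KL}(\hat P_{k,x}\|P'_x)-b(n_{k,x})\big)_+\le\beta\Big\}.$$
The pessimistic cost vector $U_k(\pi)$ has coordinates $U_{k,i}(\pi)=\max_{P'\in\mathcal P_k}V_i^\pi(P')$.

A possible excess cost $e\ge0$ is absorbed by the mixture
$$\operatorname{mix}(\pi,e)=\frac{\gamma\pi+2e\,\pi_b}{\gamma+2e}.$$
Mixing raises the objective by at most $2He/\gamma$. By linearity,
$$z\le\gamma/2\ \text{ and }\ V^\pi\le\bar C-z+e\quad\Longrightarrow\quad V^{\operatorname{mix}(\pi,e)}\le\bar C-z.\tag{4}$$

The parameters of PACE are
$$\xi=(\log(K/L))^{-1/2},\qquad\zeta=\xi^{1/2},\qquad\alpha=\xi^{1/8},\qquad K_0=\lceil\ell/\xi^2\rceil .$$
Note that $K_0=O(L\log^2(K/L))=o(\sqrt{KL})$. The quantities $\hat V,\hat F,\hat w,\hat N$ are computed in the frozen estimate $\hat P=\hat P_{K_0+1}$. For a nontabular class, $\hat w$ uses the known span of $\mathcal C-\mathcal C$ as $\mathcal T$.

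**Algorithm 1: Plan-And-Correct Exploration (PACE)**

1. **Explore.** For $k\le K_0$, play $(1-\gamma/H)\pi_b+(\gamma/H)\pi_{\rm unif}$, where $\pi_{\rm unif}$ chooses actions uniformly. Then set
$$\hat\Pi=\{\pi:\ \hat V^\pi\le\bar C+\zeta,\ \hat V_0^\pi\le\hat F(0)+\zeta\}.$$

2. **Try two shortcuts (only if $m=1$).** If one applies, use it in all remaining episodes.

   (a) If a deterministic $d\in\hat\Pi$ has $U_{K_0+1}(d)\le\bar C$, play $d$.

   (b) Otherwise, suppose that some $\pi\in\hat\Pi$ has $\hat V_1^\pi\ge\bar C-\zeta$ and $\hat w_1(\pi,1)\le\zeta$. Choose one whose smallest nonzero weight $\mu$ is largest, and let $D$ be its support. In episode $k$, choose $\pi'\in\Delta(D)$, with weight at least $\mu/2$ on every member of $D$, to minimize $e_k=\max_{P'\in\mathcal P_k}|V_1^{\pi'}(P')-\bar C|$. Play $\operatorname{mix}(\pi',e_k)$.

3. **Plan.** Choose a $K$-step path $\psi$ in $\hat\Pi$ that minimizes
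$$\hat J(\psi)=\frac1\zeta\int_0^1\Big[\hat F\big(\zeta\,\hat w(\psi(t),\hat N(t)+\alpha)\big)-\hat F(0)\Big]dt.$$
In each of its policies, delete the weights below $\xi^{1/4}$ and renormalize. Call the resulting path $\tilde\psi$ and its $j$th policy $\tilde\pi_{K_0+j}$.

4. **Correct.** In episode $k>K_0$, set $z_k=\frac{1-\alpha}{\alpha}(U_k(\tilde\pi_k)-\bar C)$ and solve
$$(\pi'_k,P'_k)\in\arg\min\{V_0^{\pi}(P'):\ \pi\in\Pi,\ P'\in\mathcal P_k,\ V^{\pi}(P')\le\bar C-z_k\}.$$
With $e_k=\max_{0\le i\le m}\max_{P'\in\mathcal P_k}|V_i^{\pi'_k}(P')-V_i^{\pi'_k}(P'_k)|$, play
$$\pi_k=(1-\alpha)\tilde\pi_k+\alpha\operatorname{mix}(\pi'_k,e_k).$$

PACE plays $\pi_b$ instead if $L<2$, if $K<3L$, if an instruction is undefined, or if $z_k\le\gamma/2$ fails.

**Theorem 2 (Exact optimal regret).** Let $P\in\mathcal M$ be regular.

(a) PACE is $\delta$-safe for all $K$ and $\delta$. Under $P$,
$$\frac{R}{\sqrt{2K\log(1/\delta)}}\longrightarrow\kappa\quad\text{in probability}.$$
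If $\delta\le1/K$, the expectation of this ratio also tends to $\kappa$.

(b) For every $\delta$-safe algorithm, even one designed with knowledge of $P$, and every $\varepsilon>0$,
$$\mathbb P\Big(R\ge(\kappa-\varepsilon)\sqrt{2K\log(1/\delta)}\Big)\longrightarrow1 .$$
If the algorithm only plays policies in $\Pi'$, the same holds with $\kappa(\Pi')$ in place of $\kappa$.

Since $\delta$ may tend to zero arbitrarily slowly, the optimal regret contains no separate $\log K$ or $\log\log K$ factor.

For $m=1$, call $\pi$ **flat** if $\langle g_1^\pi,v\rangle=0$ for all $v\in\mathcal T$. The constraint value of a flat policy is insensitive to the model to first order.

**Theorem 3 (Dichotomy).** Let $m=1$ and let $P\in\mathcal M$ be regular. Then $\kappa=0$ if and only if some optimal policy is flat or has $V_1^\pi<\bar C$. In that case PACE has
$$R=O\big(\log(K/\delta)\log K\big)$$
with probability at least $1-2\delta$.

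The next result evaluates (3). Put $\sigma^\pi=w(\pi,q^\pi)$ and $\gamma^*=\max_\pi\min_i(\bar C_i-V_i^\pi)$.

**Proposition 4 (Closed forms).** We have $\sigma_i^\pi\le\sqrt{\operatorname{Var}^\pi(C_i)}$ and
$$\kappa\le2\min_{\pi\in\Pi^*}\max_{\lambda\in\Lambda}\sum_{i=1}^m\lambda_i\sigma_i^\pi\le\frac{H^2}{\gamma^*}.$$
The first inequality is an equality if the optimal occupancy measure is unique. It is also an equality for every multi-armed bandit, that is, for the tabular class with $H=1$.

The optimal constant is compatible with uniform guarantees of the kind in Table 1.

**Proposition 5 (Keeping a worst-case bound).** Suppose that a $\delta$-safe algorithm $\mathcal B$, run for $n\le K$ episodes on any model in $\mathcal M$, has regret at most $\ell^p(M_1\sqrt n+M_2)$ with probability $1-\delta$. Here $p,M_1,M_2$ do not depend on $n,K,\delta$, and $L\ge2$. Then there is a $\delta$-safe algorithm with both of the following properties.

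- For every regular $P\in\mathcal M$, $R/\sqrt{2KL}\to\kappa$ in probability.
- For all $K$ and all $P\in\mathcal M$, $R=\tilde O((M_1+H)\sqrt K+M_2)$ with probability $1-\delta$.

## 4 Analysis

This section states the main steps. Their proofs, and those of the results above, are in Appendix B.

### 4.1 Preliminaries

Draw in advance an independent i.i.d. sequence of outcomes for each triple, and reveal one outcome per visit. Let $\hat P_x^{(n)}$ be the empirical law of the first $n$ outcomes at $x$. Put
$$Z=\sum_xZ_x,\qquad Z_x=\max_{n\in G}\big(n\,\mathrm{KL}(\hat P^{(n)}_x\|P_x)-b(n)\big)_+ .$$
The **good event** $\mathcal E$ is that $Z\le\beta$ and
$$\nu_{k,x}\ge(1-\xi)Q_{k,x}-(L+\log X)/\xi\quad\text{for all }k,x.\tag{5}$$
We also use the coarse radius $\rho_{k,x}=\sqrt{(L+b(n_{k,x}))/n_{k,x}}$.

### 4.2 Safety Guarantee

**Proposition 6.** PACE is $\delta$-safe. Moreover, $\mathbb P(\mathcal E)\ge1-2\delta$ and $\mathbb EZ=O(\log L)$.

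### 4.3 Regret Analysis

First, the plan nearly solves the control problem (3). Let $\mathcal D^*$ be the union of the supports of the optimal policies.

**Proposition 7.** On $\mathcal E$, each $\tilde\pi_k$ is supported on $\mathcal D^*$ and lies within $O(\xi^{1/4})$ of $\Pi^*$. Also, $J_\alpha(\tilde\psi)\le\kappa+o(1)$.

The distance $\xi^{1/4}$ is much larger than $\theta$, the order of regret that we can afford per episode. The correction removes this error.

**Proposition 8.** On $\mathcal E$, Step 4 never falls back on the baseline, and its policies satisfy
$$(V_0^{\pi_k}-V^*)_+\le\Phi\big(U_k(\tilde\pi_k)-V^{\tilde\pi_k}\big)+O\Big(\alpha\sum_xq_x^{\pi'_k}\rho_{k,x}\Big).$$

Finally, the confidence width has the sharp constant, apart from the contribution of rarely visited triples.

**Proposition 9.** Fix $\varepsilon\in(0,1)$. There is $\theta'=(1+o(1))\theta+O(\sqrt{Z/K})$ such that, on $\mathcal E$, for all $k>K_0$, $\pi$ and $i$,
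$$U_{k,i}(\pi)-V_i^\pi\le(1+O(\varepsilon))\,\theta'\,w_i\Big(\pi,\frac{n_k}K+\alpha\Big)+O\Big(\sum_xq_x^\pi\rho_{k,x}\big(\xi+\mathbf 1\{n_{k,x}<\varepsilon K\}\big)\Big).$$

Summing over episodes gives the main term $K\theta\kappa=\kappa\sqrt{2KL}$.

### 4.4 Lower Bound

A safe algorithm must respect the constraints of every model against which it has collected fewer than about $L$ nats of evidence.

**Proposition 10.** Let $P'\in\mathcal M$ satisfy $|P'_x(y)-P_x(y)|\le P_x(y)/2$ for all $x,y$. Put $\mathcal I_k=\sum_xQ_{k,x}\mathrm{KL}(P_x\|P'_x)$, and let $\varepsilon\in(0,1)$. Run any $\delta$-safe algorithm in $P$. With probability at least $1-e^{-\varepsilon L/2}-48H/(\varepsilon^2L)$, every $\pi_k$ with $\mathcal I_k\le(1-\varepsilon)L$ is safe in $P'$.

Applied to the models $P+\theta v$, this forces a margin of about $\theta\,w(\pi_k,Q_k/K)$ in episode $k$.

## 5 Examples

Both examples use the tabular class, a single state and outcomes in $\{0,1\}$. In the true model every outcome is a fair coin.

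**Markov policies are insufficient:** This construction resembles one used for planning in [16]. Let $H=2$, $m=1$ and $\bar C=1$. At each step the agent may idle or work. Idling has $(c_0,c_1)=(1,0)$, and the baseline always idles. Working has $c_0=0$. Its constraint cost is $y$ at step 1 and $1$ at step 2.

An optimal policy always works at step 1 and works with probability $1/2$ at step 2. Hence $\Phi(z)=z$. Let $\Pi'$ consist of all mixtures of Markov policies. Under an optimal member of $\Pi'$, the second action is independent of the first outcome. The only nonzero sensitivity is therefore $y-1/2$, at step 1, and
$$\kappa(\Pi')=\int_0^1\frac{dt}{2\sqrt t}=1.$$
Every $\delta$-safe algorithm that plays Markov policies or their mixtures has regret at least $(1-o(1))\sqrt{2KL}$.

Now consider the policy that works at step 1, and works at step 2 exactly when the first outcome was $0$. It is optimal, and its total constraint cost is $1$ on every trajectory. Playing it throughout is safe in every model and has zero regret.

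**The dichotomy fails for two constraints:** Let $H=1$ and $\bar C=(\frac12,\frac12)$. Actions $0,1,2$ have cost vectors $(c_0,c_1,c_2)$ equal to $(1,0,0)$, $(0,\frac12,y)$ and $(0,y,0)$. Action 0 is the baseline. Here $\Phi(z)=2(z_1)_+$, and the constant path at action 1 shows that $\kappa=0$.

Nevertheless, every $\delta$-safe algorithm has $R=\Omega(K^{1/4}L^{3/4})$ with probability tending to one. To prove this, apply Proposition 10 twice with $\varepsilon=1/2$, using $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+t))\le3t^2$ for $0\le t\le1/4$.

- Raise the mean outcome of action 1 by $t=\sqrt{L/(6K)}$. Safety in this model forces $\pi_k(0)+\pi_k(2)\ge t$ for all $k$. With $n=Kt/2$, either $R=\sum_k\pi_k(0)\ge n$ or $\sum_k\pi_k(2)\ge n$.
- Raise instead the mean outcome of action 2 by $t'=\sqrt{L/(6n)}$. This forces $\pi_k(0)\ge2t'\pi_k(2)$ as long as $\sum_{j<k}\pi_j(2)\le n$.

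Thus $R\ge\min\{n,2t'n\}=\Omega(K^{1/4}L^{3/4})$.

**Limitations:** The sharp bounds are asymptotic. Their error terms depend on the instance and may decay very slowly. PACE optimizes over history-dependent policies and is not computationally efficient, and we make no empirical claims about it. Outcome sets are finite. For nontabular classes, the exact constant is established only at relative interior points.

## 6 Conclusion

On a fixed CMDP, the leading cost of safe exploration is the Lagrangian price of the smallest margins that the data can justify. We identified this cost exactly and showed that a learner can attain it without knowing the model. Attaining $\kappa$ efficiently remains open. So does the classification of rates when $\kappa=0$ and there are several constraints.

## Appendix A: Useful Technical Results

Besides standard martingale inequalities, we use two published results.

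- **Multinomial concentration** [19, Theorem I.3]. If $\hat p$ is the empirical law of $n$ independent samples from a law $p$ on $Y$ points, then $\mathbb Ee^{tn\mathrm{KL}(\hat p\|p)}\le(1-t)^{-(Y-1)}$ for $0\le t<1$.
- **Hoffman's bound** [20]. For a fixed feasible finite system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.

**Lemma 11 (Duality).**

(a) For every $\pi$, $V_0^\pi-V^*\ge\Phi(\bar C-V^\pi)$.

(b) If $\pi$ is supported on $\mathcal D^*$, then $V_0^\pi-V^*=\lambda\cdot(\bar C-V^\pi)$ for every $\lambda\in\Lambda$.

(c) Call constraint $i$ *priced* if $\lambda_i>0$ for some $\lambda\in\Lambda$. Priced constraints are tight on $\Pi^*$. There is $z_0>0$ such that $F(z)=V^*+\Phi(z)$ whenever $z\le z_0$ and $z_i\ge-z_0$ for all priced $i$.

*Proof.* For $\lambda\in\Lambda$,
$$V_0^\pi\ge F(\bar C-V^\pi)\ge V^*+\lambda\cdot(\bar C-V^\pi).$$
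This proves (a). If $\pi$ is optimal, the last inner product is nonnegative and therefore zero. So priced constraints are tight, and the two ends of the display agree. By linearity they agree for every deterministic policy in the support of $\pi$, which gives (b).

Choose $z_0$ so that $F=V^*+\Phi$ on $[-z_0,z_0]^m$. Given $z$ as in (c), raise each coordinate below $-z_0$ to $-z_0$. This leaves $\Phi$ unchanged and does not decrease $F$. Hence $F(z)\le V^*+\Phi(z)$, and the reverse inequality always holds. ∎

We will repeatedly use the Cauchy–Schwarz bound
$$|\langle g_i^\pi,v\rangle|\le H\sum_xq_x^\pi|v|_x.\tag{6}$$

**Lemma 12 (Rarely visited triples).** Let $\varepsilon\in(0,1)$, $0<\eta\le\varepsilon^{X+2}$ and $0\le N\le1$. There is a set $B$ with $\{x:N_x\ge\varepsilon\}\subset B\subset\{x:N_x\ge\varepsilon^{X+1}\}$ that has the following property. For all $\pi$, $i$ and $v\in\mathcal T$, with $r^2=\sum_{x\in B}N_x|v|_x^2$,
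$$\langle g_i^\pi,v\rangle\le(1+O(\varepsilon))\,r\,w_i(\pi,N+\eta)+O\Big(\sum_{x\notin B}q_x^\pi\big(|v|_x+rN_x^{-1/2}\big)\Big).$$

*Proof.* For some $\tau\in\{\varepsilon,\varepsilon^2,\dots,\varepsilon^{X+1}\}$, the interval $[\varepsilon\tau,\tau)$ contains no $N_x$. Let $B=\{x:N_x\ge\tau\}$.

Restriction to the rows in $B$ is a linear map on $\mathcal T$, and it has a linear right inverse on its image. There are finitely many possible sets $B$. So some $v'\in\mathcal T$ agrees with $v$ on $B$ and satisfies
$$\|v'\|^2=O\Big(\sum_{x\in B}|v|_x^2\Big)=O(r^2/\tau).$$
Since $\eta\le\varepsilon\tau$,
$$\|v'\|_{N+\eta}^2\le r^2+(\varepsilon\tau+\eta)\|v'\|^2\le(1+O(\varepsilon))r^2.$$
Bound $\langle g_i^\pi,v'\rangle$ by (2) and $\langle g_i^\pi,v-v'\rangle$ by (6). Finally, use $N_x<\tau$ outside $B$. ∎

**Lemma 13 (The control problem).** Let $0<\eta\le1$.

(a) For $N\ge\eta$, $w(\pi,N)=O(\eta^{-1/2})$, and $w$ is $O(\eta^{-3/2})$-Lipschitz in $(\pi,N)$. Consequently,
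$$|J_\eta(\psi)-J_\eta(\psi')|=O\Big(\eta^{-3/2}\int_0^1\|\psi(t)-\psi'(t)\|_1\,dt\Big).$$

(b) As $\eta\downarrow0$, $J_\eta$ increases to $J_0$ uniformly over all paths.

(c) Some $K$-step path $\psi$ in $\Pi^*$ has $J_\eta(\psi)\le\kappa+O(\eta^{-3/2}/K)$.

*Proof.* (a) If $N\ge\eta$ and $\|v\|_N\le1$, then $\|v\|\le\eta^{-1/2}$. With (6) and the linearity of $g^\pi$, this bounds $w$ and its dependence on $\pi$. For the dependence on $N$, use $\|v\|_{N'}^2\le(1+\|N-N'\|_\infty/\eta)\|v\|_N^2$.

(b) Along any path,
$$\int_0^1q_x^{\psi(t)}N_x(t)^{-1/2}\,\mathbf 1\{N_x(t)\le\varepsilon\}\,dt\le2\sqrt\varepsilon .$$
Taking $\varepsilon=1$ and using (6) gives $J_0=O(1)$. If $\|v\|_N\le1$, then $r\le1$ and $|v|_x\le N_x^{-1/2}$ in Lemma 12. Integrating that lemma therefore gives $J_\eta\le J_0\le J_\eta+O(\sqrt\varepsilon)$ whenever $\eta\le\varepsilon^{X+2}$.

(c) Take a path in $\Pi^*$ with $J_0\le\kappa+1/K$, and average it over each of the $K$ intervals. The result lies in $\Pi^*$ and has the same $N$ at the endpoints. For either path, freezing $N$ at left endpoints changes $J_\eta$ by $O(\eta^{-3/2}/K)$. With $N$ frozen, the integrand is convex in the policy, so Jensen's inequality applies. ∎

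**Lemma 14 (Counts).** On $\mathcal E$, for $k>K_0$ and reachable $x$,
$$n_{k,x}\ge(1-o(1))Q_{k,x},\qquad\rho_{k,x}=O(\xi).$$
Suppose that numbers $p_k\in[0,1]$, $k>K_0$, satisfy $p_k\le2q_x^{\pi_k}$. Then $n_{k,x}\ge\frac14\sum_{K_0<j\le k}p_j$. If also $\sum_kp_k\le aK$, then
$$\sum_{k>K_0}p_k\rho_{k,x}=O(a^{1/4}\sqrt{KL}).$$

*Proof.* Exploration gives $Q_{k,x}=\Omega(K_0)=\Omega(\ell/\xi^2)$. Hence (5) gives $\nu_{k,x}\ge(1-O(\xi))Q_{k,x}$. Rounding gives $n_{k,x}\ge e^{-1/L}\nu_{k,x}-1$. Since $L+b(n)\le2\ell$, the first two claims follow.

Put $s_k=\sum_{K_0<j\le k}p_j$. Exploration contributes at least $1$ to $Q_{k,x}$, so $n_{k,x}\ge Q_{k,x}/2\ge s_k/4$. Also $L+b(n)\le(L+4)\sqrt{K/n}$ for $n\le K$. Thus $\rho_{k,x}=O(L^{1/2}K^{1/4}s_k^{-3/4})$. Conclude with $\sum_kp_ks_k^{-3/4}\le4(aK)^{1/4}$. ∎

**Lemma 15 (Expansion on the confidence set).** On $\mathcal E$, let $k>K_0$ and $P'\in\mathcal P_k$. There are $v\in\mathcal T$ and numbers $a_x\ge0$ with $\sum_xa_x\le\beta$ such that, for reachable $x$,
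$$\sqrt{n_{k,x}}\,|v|_x\le(1+o(1))\sqrt{2a_x}+O\Big(\sqrt{Z+b(n_{k,x})}\Big).\tag{7}$$
For all $\pi$ and $0\le i\le m$, with $\bar\rho^\pi_k=\max\{\rho_{k,x}:q_x^\pi>0\}$,
$$V_i^\pi(P')-V_i^\pi=\langle g_i^\pi,v\rangle+O\Big(\bar\rho_k^\pi\sum_xq_x^\pi\rho_{k,x}\Big).\tag{8}$$
In particular, $|v|_x=O(\rho_{k,x})$ and $|V_i^\pi(P')-V_i^\pi|=O(\sum_xq_x^\pi\rho_{k,x})=O(\xi)$.

*Proof.* Within this proof, omit the index $k$. Let $a_x$ be the summands in the definition of $\mathcal P_k$. Then
$$n_x\mathrm{KL}(\hat P_x\|P'_x)\le a_x+b(n_x),\qquad n_x\mathrm{KL}(\hat P_x\|P_x)\le Z+b(n_x).\tag{9}$$
Both divergences are $O(\rho_x^2)$. By Pinsker's inequality, the three laws are within $O(\rho_x)$ of one another.

Summing the identity $p\log(p/p')-p+p'=\int_{p'}^p\frac{p-t}{t}dt$ over outcomes gives
$$\mathrm{KL}(p\|p')\ge\sum_y\frac{(p(y)-p'(y))^2}{2\max\{p(y),p'(y)\}}.\tag{10}$$
Since $\hat P_x$ vanishes outside the support of $P_x$, (10) shows that $P'_x$ puts mass $O(\rho_x^2)$ outside that support.

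Define $v_x(y)=P'_x(y)-P'_x(\operatorname{supp}P_x)P_x(y)$ on the support of $P_x$, and $v_x(y)=0$ elsewhere. In the tabular class, $v\in\mathcal T$. At a relative interior point, $\operatorname{supp}P'_x\subset\operatorname{supp}P_x$, so $v=P'-P\in\mathcal T$.

The function $v_x/P_x$ is the centered version of $P'_x/P_x-1$ in $L^2(P_x)$. Hence
$$|v|_x\le|P'-P|_x\le|P'-\hat P|_x+|\hat P-P|_x.$$
On the support of $P_x$, the three laws agree up to factors $1+O(\xi)$. So (9) and (10) give (7).

By linearity it suffices to prove (8) for a deterministic policy. Let $W(\tau)$ and $W'(\tau)$ be the expected totals $C_i$ when the policy continues from the partial history $\tau$ in $P$ and in $P'$. Replacing the model one step at a time gives
$$V_i^\pi(P')-V_i^\pi=\sum_h\mathbb E_P^\pi\sum_y(P'_{x_h}-P_{x_h})(y)\,W'(\tau_{h-1},x_h,y).$$
The same identity, started from any history $\tau$ of positive probability, gives $|W'(\tau)-W(\tau)|=O(\bar\rho^\pi)$.

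In each inner sum, subtract the constant $W(\tau_{h-1})$ from $W'$, which does not change the sum. Discard the outcomes outside the support of $P_{x_h}$, at a cost $O(\rho_{x_h}^2)$. Then replace $W'$ by $W$, at a cost $O(\rho_{x_h}\bar\rho^\pi)$.

The outcome at $x$ is independent of the history leading to $x$. Therefore the remaining expression is $\langle g_i^\pi,P'-P\rangle$. This equals $\langle g_i^\pi,v\rangle$, because $g^\pi_{i,x}$ has $P_x$-mean zero and vanishes off the support. The final claims follow from (6)–(8). ∎

## Appendix B: Proof of the Main Results

### B.1 Proof of Proposition 6

Take $t=1-1/L\ge1/2$. Then
$$\sum_{n\in G}e^{-tb(n)}\le\sum_{n\in G}\frac nK\le\frac1{1-e^{-1/L}}\le2L.$$
Multinomial concentration gives $\mathbb Ee^{tZ_x}\le1+2L\cdot L^{Y-1}\le3L^Y$. The $Z_x$ are independent, so $\mathbb Ee^{tZ}\le(3L^Y)^X$. Markov's inequality gives $\mathbb P(Z>\beta)\le\delta$, and Jensen's inequality gives $\mathbb EZ=O(\log L)$.

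Each triple is visited at most once per episode. Hence $\exp((1-e^{-\xi})Q_{k,x}-\xi\nu_{k,x})$ is a supermartingale. Ville's inequality and a union bound give (5) with probability at least $1-\delta$.

For safety, suppose that $Z\le\beta$, so that $P\in\mathcal P_k$ for all $k$. The baseline is safe, and the policy of Step 1 has cost at most $V^{\pi_b}+\gamma$. Shortcut (a) is safe by its test. Shortcut (b) is safe by (4) with $z=0$. In Step 4 we have $V^{\pi'_k}\le\bar C-z_k+e_k$, so (4) gives
$$V^{\pi_k}\le(1-\alpha)U_k(\tilde\pi_k)+\alpha(\bar C-z_k)=\bar C.\qquad∎$$

### B.2 Proof of Proposition 7

By (9) and Pinsker's inequality, the frozen estimate $\hat P$ is within $O(\xi)$ of $P$ on reachable triples. It therefore has the same supports there, and the same reachable triples. So the estimated values, visit probabilities and sensitivities have error $O(\xi)$, uniformly in $\pi$. The space $\mathcal T$, restricted to reachable triples, is identified exactly, and the norms $|\cdot|_x$ have relative error $O(\xi)$.

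Since $F$ is Lipschitz near $0$, it follows that $|\hat F-F|=O(\xi)$ on a neighborhood of $0$. As $\xi=o(\zeta)$, we get $\Pi^*\subset\hat\Pi$. By Hoffman's bound, every member of $\hat\Pi$ is within $O(\zeta)$ of $\Pi^*$.

In particular, weights outside $\mathcal D^*$ are $O(\zeta)=o(\xi^{1/4})$, and Step 3 deletes them. Deletion and renormalization move a policy by $O(\xi^{1/4})$. This proves the first claim.

The argument of $\hat F$ in Step 3 is $O(\zeta\alpha^{-1/2})=o(1)$, so it lies where $F=V^*+\Phi$. Lemma 13(a) now gives, uniformly over paths,
$$|\hat J-J_\alpha|=O(\xi/\zeta+\xi\alpha^{-3/2})=o(1).$$
By Lemma 13(c), the minimizing path has $J_\alpha\le\kappa+o(1)$. Deleting small weights changes $J_\alpha$ by $O(\xi^{1/4}\alpha^{-3/2})=O(\xi^{1/16})$. ∎

### B.3 Proof of Proposition 8

By Proposition 7 and Lemma 15, $U_k(\tilde\pi_k)$ is within $O(\xi^{1/4})$ of the constraint values of an optimal policy. Hence $z_{k,i}\le O(\xi^{1/8})$ for all $i$, and $|z_{k,i}|=O(\xi^{1/8})$ for priced $i$. Thus $z_k\le\gamma/2$, the pair $(\pi_b,P)$ is feasible in Step 4, and $F(z_k)=V^*+\Phi(z_k)$ by Lemma 11(c).

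Since $P\in\mathcal P_k$, the optimistic value in Step 4 is at most $F(z_k)$. The true objective of $\operatorname{mix}(\pi'_k,e_k)$ is therefore at most $F(z_k)+O(e_k)$. Choose $\lambda\in\Lambda$ attaining $\Phi(z_k)$. Lemma 11(b) applies to $\tilde\pi_k$ with this $\lambda$, so
$$\begin{aligned}V_0^{\pi_k}-V^*&\le(1-\alpha)\,\lambda\cdot(\bar C-V^{\tilde\pi_k})+\alpha\,\lambda\cdot z_k+O(\alpha e_k)\\&=(1-\alpha)\,\lambda\cdot\big(U_k(\tilde\pi_k)-V^{\tilde\pi_k}\big)+O(\alpha e_k).\end{aligned}$$
The last inner product is nonnegative and at most $\Phi(U_k(\tilde\pi_k)-V^{\tilde\pi_k})$. Lemma 15 gives $e_k=O(\sum_xq_x^{\pi'_k}\rho_{k,x})$. ∎

### B.4 Proof of Proposition 9

Fix $P'\in\mathcal P_k$ and take $v$ from Lemma 15. Apply Lemma 12 with $N=n_k/K$ and $\eta=\alpha$, which is eventually at most $\varepsilon^{X+2}$.

For $x\in B$ we have $b(n_{k,x})\le2(X+1)\log(1/\varepsilon)=o(L)$. Since $\beta=(1+o(1))L$, (7) and the triangle inequality give
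$$r\le(1+o(1))\theta+O(\sqrt{Z/K})=:\theta'.$$
On $\mathcal E$ we have $\theta'=O(\theta)$, so both $|v|_x$ and $rN_x^{-1/2}$ are $O(\rho_{k,x})$. Triples outside $B$ have $n_{k,x}<\varepsilon K$. Substitute Lemma 12 into (8), use $\bar\rho_k^\pi=O(\xi)$, and maximize over $P'$. ∎

### B.5 Proof of Proposition 10

Let $\Gamma_k$ be the log-likelihood ratio of $P'$ to $P$ for the first $k-1$ episodes. Under $P$, the process $\Gamma_k+\mathcal I_k$ is a martingale. For $|u|\le1/2$ we have $\log^2(1+u)\le12(u-\log(1+u))$. By Cauchy–Schwarz over the $H$ steps, the increment in episode $k$ has conditional variance at most $12H(\mathcal I_{k+1}-\mathcal I_k)$.

The value $\mathcal I_{k+1}$ is determined once $\pi_k$ is chosen. We can therefore stop the martingale just before $\mathcal I$ exceeds $(1-\varepsilon)L$. The stopped martingale has variance at most $12HL$. By Doob's inequality, it falls below $-\varepsilon L/2$ with probability at most $48H/(\varepsilon^2L)$. Outside this event, $\mathcal I_k\le(1-\varepsilon)L$ implies $\Gamma_k\ge-(1-\varepsilon/2)L$.

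Let $A_k$ be the event that $k$ is the first episode in which $\Gamma_k\ge-(1-\varepsilon/2)L$ and $\pi_k$ is unsafe in $P'$. Since the algorithm is $\delta$-safe,
$$e^{-L}\ge\sum_k\mathbb P_{P'}(A_k)=\sum_k\mathbb E_P[e^{\Gamma_k}\mathbf 1_{A_k}]\ge e^{-(1-\varepsilon/2)L}\sum_k\mathbb P_P(A_k).$$
Hence $\mathbb P_P(\bigcup_kA_k)\le e^{-\varepsilon L/2}$. ∎

### B.6 Proof of Theorem 2

**Part (b).** It suffices to treat a general $\Pi'$, since $\kappa(\Pi)=\kappa$. Fix $\eta\in(0,1)$ and an auxiliary $\varepsilon\in(0,1/2)$. Let $\mathcal V$ be a finite $\varepsilon$-net, in the seminorm $\|\cdot\|$, of $\{v\in\mathcal T:\|v\|\le\eta^{-1/2}\}$.

Given $\pi$, $i$ and $0\le N\le1$, take a maximizer in (2) at $N+\eta$. Multiply it by $1-2\varepsilon$ and approximate it in $\mathcal V$. This gives $v\in\mathcal V$ with
$$\|v\|_N\le1-\varepsilon,\qquad\langle g_i^\pi,v\rangle\ge w_i(\pi,N+\eta)-O(\varepsilon\eta^{-1/2}).\tag{11}$$

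The set $\mathcal M$ is relatively open in $\mathcal C$, so eventually $P+\theta v\in\mathcal M$ for all $v\in\mathcal V$. For this alternative, Taylor expansion of the divergence gives $\mathcal I_k=(1+o(1))L\|v\|_{Q_k/K}^2$.

Apply Proposition 10 to these finitely many alternatives. With probability tending to one, every $\pi_k$ is safe in $P$ and in every $P+\theta v$ with $v\in\mathcal V$ and $\|v\|_{Q_k/K}\le1-\varepsilon$. On this event, (1) and (11) give
$$\bar C-V^{\pi_k}\ge\theta\big(w(\pi_k,Q_k/K+\eta)-O(\varepsilon\eta^{-1/2})-o(1)\big)\quad\text{for all }k.$$

Let $\psi$ be the $K$-step path of the played policies. On its $k$th interval, $N(t)\ge Q_k/K$. Since $w$ is nonincreasing in $N$, Lemma 11(a) gives
$$R\ge K\theta\big(J_\eta(\psi)-O(\varepsilon\eta^{-1/2})-o(1)\big).\tag{12}$$

If $R>\kappa(\Pi')K\theta$, there is nothing to prove. Otherwise, all but a fraction $O(\sqrt\theta)$ of the policies have objective at most $V^*+\sqrt\theta$. These policies are safe and belong to the compact set $\Pi'$, so they are within $o(1)$ of $\Pi^*\cap\Pi'$.

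Replace every played policy by a nearest point of $\Pi^*\cap\Pi'$. By Lemma 13(a), $J_\eta(\psi)$ is at least the infimum of $J_\eta$ over paths in $\Pi^*\cap\Pi'$, minus $o(1)$. By Lemma 13(b), that infimum tends to $\kappa(\Pi')$ as $\eta\downarrow0$. Choose $\eta$ small and then $\varepsilon$ small in (12). Since $K\theta=\sqrt{2KL}$, this proves (b).

**Part (a).** Safety is Proposition 6. Work on $\mathcal E$. If a shortcut is used, the argument in Section B.7, which does not rely on Theorem 2, gives $R=O(K_0)=o(\sqrt{KL})$.

Otherwise, fix $\varepsilon\in(0,1)$, insert Proposition 9 into Proposition 8, and sum over $k>K_0$.

Let $\tilde N$ be the accumulated samples of $\tilde\psi$ in the true model. Each planned policy is played with weight $1-\alpha$, and exploration contributes at least $1$ to every reachable $Q_{k,x}$. Thus Lemma 14 gives $n_{K_0+j}/K\ge(1-o(1))\tilde N(j/K)$. The function $w$ is nonincreasing and homogeneous of degree $-1/2$ in $N$. So Proposition 7 yields
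$$\sum_{k>K_0}\Phi\big(w(\tilde\pi_k,n_k/K+\alpha)\big)\le(1+o(1))KJ_\alpha(\tilde\psi)\le K(\kappa+o(1)).$$

For the three error terms, apply Lemma 14 to each reachable $x$ with

- $p_k=q_x^{\tilde\pi_k}$ and $a=1$;
- $p_k=q_x^{\tilde\pi_k}\mathbf 1\{n_{k,x}<\varepsilon K\}$ and $a=4\varepsilon$;
- $p_k=\alpha q_x^{\pi'_k}$ and $a=\alpha$.

In each case $p_k\le2q_x^{\pi_k}$, because $\alpha=o(1)$ and $e_k=O(\xi)$. In the second case, the value of $a$ follows from $n_{k,x}\ge\frac14\sum_{K_0<j\le k}p_j$ at the last $k$ with $p_k>0$. Altogether,
$$R\le HK_0+(1+O(\varepsilon))K\theta'(\kappa+o(1))+O\big((\xi+\varepsilon^{1/4}+\alpha^{1/4})\sqrt{KL}\big).$$
Since $\varepsilon$ is arbitrary, on $\mathcal E$ we have
$$R\le(\kappa+o(1))\sqrt{2KL}+O(\sqrt{KZ}).$$

Now $\mathbb E\sqrt Z=O(\sqrt{\log L})=o(\sqrt L)$ and $\mathbb P(\mathcal E)\to1$. Together with (b), this proves convergence in probability. If $\delta\le1/K$, the complement of $\mathcal E$ contributes at most $2H$ to $\mathbb ER$, so the expectations converge as well. ∎

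### B.7 Proof of Theorem 3

**When $\kappa$ vanishes.** For $z\ge0$, $\Phi(z)=\lambda^*z$, where $\lambda^*=\max\Lambda$. We have $\lambda^*=0$ exactly when $F(z)=V^*$ for some $z>0$, that is, when some optimal policy has slack. In that case $\kappa=0$.

Suppose that $\lambda^*>0$. A constant path at a flat optimal policy has cost zero. Conversely, $N(t)\le1$ gives $\kappa\ge\lambda^*\min_{\pi\in\Pi^*}w_1(\pi,1)$. By compactness, this is positive if no optimal policy is flat.

**Either shortcut gives regret $O(K_0)$ on $\mathcal E$.** We use the estimation bounds from Section B.2. The policy $d$ in shortcut (a) has $V_0^d\le V^*+O(\zeta)$. Since $\mathcal D$ is finite, eventually this implies $V_0^d\le V^*$, and no further regret is incurred.

For shortcut (b), let $\Pi^0$ be the polytope of flat optimal policies with $V_1^\pi=\bar C$. The selected policy violates the linear system defining $\Pi^0\cap\Delta(D)$ by $O(\zeta)$. There are finitely many supports $D$. Whenever this system is infeasible, its largest violation is bounded away from zero on $\Delta(D)$. So eventually the system is feasible, and Hoffman's bound gives $\pi^0\in\Pi^0\cap\Delta(D)$ within $O(\zeta)$ of the selected policy.

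In particular, $\Pi^0$ is nonempty. Any fixed member of it passes the test in (b), so $\mu=\Omega(1)$. Hence $\pi^0$ gives weight at least $\mu/2$ to every member of $D$. It is thus a candidate for $\pi'$ in every episode, and $D\subset\mathcal D^*$.

Every later $\pi_k$ gives each member of $D$ weight at least $\frac\mu2\cdot\frac\gamma{\gamma+2H}$. Counting exploration as well, every triple with $q_x^{\pi^0}>0$ has $Q_{k,x}=\Omega(k)$, and so $\rho_{k,x}^2=O(\ell/k)$. Because $\pi^0$ is flat and $V_1^{\pi^0}=\bar C$, (8) and the choice of $\pi'$ give $e_k=O(\ell/k)$.

By Lemma 11(b), $V_0^{\pi'}-V^*\le\lambda^*e_k$, and mixing adds $O(e_k)$. Therefore
$$R\le HK_0+O\big(\ell\log(K/K_0)\big)=O(K_0)=O(\ell\log K).$$

**If $\kappa=0$, a shortcut applies on $\mathcal E$.** If an optimal policy has slack, then $\Lambda=\{0\}$. By Lemma 11(b), every deterministic policy in its support has objective $V^*$, and at least one has slack. That policy passes test (a) by Lemma 15. Otherwise there is a flat optimal policy with $V_1^\pi=\bar C$, and it passes test (b). ∎

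### B.8 Proof of Proposition 4

The sum over $h$ in (1) is a sum of martingale differences, with mean zero and second moment $\|v\|_{q^\pi}^2$. Cauchy–Schwarz gives $\sigma_i^\pi\le\sqrt{\operatorname{Var}^\pi(C_i)}\le H/2$.

The constant path at $\pi$ has $N(t)=tq^\pi$ and cost $2\Phi(\sigma^\pi)$. Lemma 11(a), applied to a policy with slack $\gamma^*$, gives $\|\lambda\|_1\le H/\gamma^*$ for all $\lambda\in\Lambda$. This proves both inequalities.

If the optimal occupancy measure $q^*$ is unique, every path in $\Pi^*$ has $N(t)=tq^*$. Its cost is $\int_0^1t^{-1/2}\Phi(\sigma^{\psi(t)})\,dt$, which proves equality.

For a bandit, let $s_{i,x}$ be the standard deviation of cost $i$ at arm $x$. Then $w_i(\psi(t),N(t))$ is the Euclidean speed of the curve $(2s_{i,x}\sqrt{N_x(t)})_x$. The length of this curve is at least the distance between its endpoints. That distance is $2\sigma_i^{\bar\pi}$, where $\bar\pi=\int_0^1\psi(t)\,dt\in\Pi^*$. Convexity and monotonicity of $\Phi$ give $J_0(\psi)\ge2\Phi(\sigma^{\bar\pi})$. ∎

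### B.9 Proof of Proposition 5

Run $\mathcal B$ for $n=\lceil K\ell^{-2p}\rceil$ episodes. Let $\bar v$ be the average observed objective cost plus $H\sqrt{2\ell/n}$. Then run a fresh copy of PACE with parameters $K,\delta$, stopping when $K$ episodes have been used in total. If the sum of $C_0-\bar v$ over its episodes ever exceeds $H\ell\sqrt K$, switch to a fresh copy of $\mathcal B$.

By the guarantees of the components and the maximal Azuma inequality, the following hold outside an event whose probability is at most an absolute constant times $\delta$.

- All policies are safe, and both copies of $\mathcal B$ obey their regret bounds.
- The estimate satisfies $0\le\bar v-V^*\le\ell^p(M_1\sqrt n+M_2)/n+2H\sqrt{2\ell/n}$.
- All partial sums of $C_0-V_0^{\pi_k}$ during PACE have absolute value at most $H\sqrt{2K\ell}$.

On any instance, the regret incurred during PACE is then at most
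$$H\ell\sqrt K+H+H\sqrt{2K\ell}+K(\bar v-V^*)=\tilde O\big((M_1+H)\sqrt K+M_2\big).$$
This gives the uniform bound.

Now fix a regular instance. The first phase costs at most $\min\{Hn,\ell^p(M_1+M_2)\sqrt n\}=O(\sqrt K)=o(\sqrt{KL})$. By Theorem 2(a), with probability tending to one the monitored sum stays below $O(\sqrt{K\ell})=o(\ell\sqrt K)$. No switch occurs on this event, and the limit $\kappa$ is preserved.

Finally, divide $\delta$ by an absolute constant to obtain the stated probabilities. This changes $L$ by $O(1)$ and does not affect the limit. ∎
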